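# Local versus global mean-squared smoothness in decentralized non-convex finite-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of an average of $N=nm$ smooth non-convex functions stored, $m$ per node, on a network of $n$ nodes. GT-SARAH is analyzed under mean-squared smoothness of each node's data, whereas centralized methods need this property only for the whole data set. The two conditions lead to the same gradient complexity. We show that their communication complexities differ polynomially once the division of the data is not adversarial. More generally, suppose that any $\mu$ of the functions are mean-squared $L$-smooth. Let $T=L\Delta\epsilon^{-2}$, where $\Delta$ bounds the initial optimality gap. On a network of diameter $D$ whose open balls of radius $r$ have about $V(r)$ nodes, the number of rounds needed to find an $\epsilon$-stationary point is, up to powers of $\log N$,
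$$D+T\max_{1\le r\le D}\frac{r}{K(mV(r))},\qquad K(v)=\max\Big\{1,\ \frac vT,\ \min\Big\{v^{1/2},\Big(\frac NT\Big)^{1/2},\Big(\frac{N^2}{\mu T}\Big)^{1/3}\Big\}\Big\}.$$
A new method, NT-SARAH, attains this bound on randomly divided data with near-optimal gradient complexity. The lower bound holds for all linear-span methods and for every division, including one chosen with full knowledge of the functions. It follows that the local condition is as strong as smoothness of each individual function. The global condition is polynomially weaker on grids and exponential graphs, but equally strong on rings.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^p}F(x):=\frac1N\sum_{j=1}^N f_j(x),\qquad N=nm,\tag{1.1}$$
over a network of $n$ nodes with $m$ storage slots each. A *division* is a bijection from the components $f_j$ to the slots. A node can compute gradients of the components it stores and exchange vectors with its neighbors. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

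Xin, Khan and Kar [1] analyze GT-SARAH under a *local* condition: the $m$ components at each node are $L$-smooth in the mean-squared sense. Centralized methods such as SPIDER [3] use the *global* condition, which averages over all $N$ components. A remark in [1] describes the first condition as slightly stronger than the second. We ask how much stronger it is.

Gradient complexity does not distinguish them. With $T=L\Delta\epsilon^{-2}$, it is $\Theta(N+\sqrt N\,T)$ under the global condition, and it remains so when every component is $L$-smooth [5, 6]. The known round bounds do not distinguish them either. However, those bounds allow an adversarial division, while data sets are often shuffled or deliberately placed before training. The local condition concerns how the data are divided, so it is natural to compare the two conditions when the division is favorable.

### 1.1. Challenges with a favorable division

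After a shuffle, a node holds a representative sample and can take many steps without communicating. Three issues make this benefit hard to quantify.

(i) The iterates depend on the components already used, so those components stop being representative. The resulting bias depends on the smoothness condition.

(ii) Fresh components must be fetched from ever larger distances, so data reuse interacts with every scale of the network.

(iii) A lower bound cannot assign the pieces of a hard function to distant nodes, because the division is chosen after the function.

### 1.2. Main contributions

(i) We develop NT-SARAH and bound its rounds on every connected network, at every accuracy, and for every smoothness scale $\mu\in[1,N]$. It uses $O(N+\sqrt N\,T\log N)$ component gradients (Theorem 3.4).

(ii) We construct an instance that is hard for all divisions at once (Theorem 3.5). The two bounds agree up to logarithms whenever balls of equal radius have comparable sizes, which includes all vertex-transitive graphs and all grids of fixed dimension (Corollary 3.6).

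(iii) We deduce that all $\mu\le m$ are equivalent, while $\mu=N$ can require the square of the number of rounds needed for $\mu=m$. The gap is governed by the volume growth of the network; see Table 1.

**Table 1.** Rounds, up to powers of $\log N$, for $\max\{m,n\}\le T\le N$. The last two columns are both upper and lower bounds.

| Network | Known upper bound, arbitrary division | Local condition (this work) | Global condition (this work) |
|---|---|---|---|
| Exponential or complete graph | $T$ | $T\,(T/N)^{1/2}$ | $T\,(T/N)^{1/3}$ |
| Two-dimensional grid | $\sqrt n\,T$ | $\sqrt n\,T\,(T/N)^{3/4}$ | $\sqrt n\,T\,(T/N)^{2/3}$ |
| Ring | $nT$ | $nT\,(T/N)$ | $nT\,(T/N)$ |

### 1.3. Related work

DESTRESS [4] and DEAREST [5] improve the network dependence of GT-SARAH. The latter combines optimal gradient complexity with about $T(1-\lambda)^{-1/2}$ rounds, where $1-\lambda$ is the spectral gap. Gradient descent over a shortest-path tree takes $O(DT)$ rounds. The corresponding lower bounds [7, 8] choose the placement of the functions.

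Randomly divided data have been studied for convex problems. Lee, Lin, Ma and Yang [10] run SVRG at one active machine at a time, couple independent samples with the random partition, and prove a nearly matching lower bound, building on [9]. Their method stores additional samples. Shamir [11] avoids the additional storage for least squares. NT-SARAH borrows the active machine and the coupling from [10], and its estimator is a dyadic version of SARAH [2] and nested variance reduction [12].

Our lower bound follows the chain principle of [13]. Spreading one direction over many components, each holding a noisy copy, is the idea of dense weak hiding [6]. Identifying the samples that an algorithm has used comes from fingerprinting attacks in adaptive data analysis [14]. We also use the cut-matching game [15] with the entropy potential of [16], random metric partitions [17], and dyadic cubes [18]. Our main technical step is a smooth objective that plays such a game against the algorithm.

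### 1.4. Paper outline and notation

Section 2 develops the algorithm, Section 3 states the results, and Section 4 proves them from lemmas established in the appendices. Section 5 concludes.

We write $[N]=\{1,\dots,N\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide universal constants and universal powers of $\log N$. For a vector, $y=y^+-y^-$ is its decomposition into positive and negative parts. The set $\{y\ge0:\|y\|\le1\}$, in any dimension, is $\mathbb B$. The graph distance is $d$, and $\mathrm{loc}(j)$ is the node storing $f_j$. Distances and diameters of components are those of their nodes.

## 2. Algorithm Development: NT-SARAH

Nested token SARAH keeps one iterate, carried by a token. Every $k$ steps, for each power of two $k$ below about $\sqrt N$, it corrects the gradient estimate with $k^2$ samples. Over the whole run, scale $k$ therefore uses about $Tk$ samples.

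For large $k$, all these samples are kept in one region around the token. For small $k$, each correction uses only fresh nearby slots and ignores previously used components. This creates a bias, which is harmless as long as $k$ is below
$$k_0:=\min\big\{(N/T)^{1/2},\ (N^2/(\mu T))^{1/3}\big\}.\tag{2.1}$$

No data are moved. The method samples abstract labels and afterwards decides which slot each label refers to. When the division is random, this does not change the law of the samples.

### 2.1. Detailed implementation

Set $J=\lceil\log_2\sqrt N\rceil$, $\alpha=1/(2JL)$ and $S=\lceil4JT\rceil$. Iteration $t\in\{0,\dots,S-1\}$ is *full* if $2^J$ divides $t$. Otherwise its *scale* $k(t)$ is the largest power of two dividing $t$. It is then *short* if $k(t)\le k_0/(10J)$ and *long* if not. The slots are arranged in the cyclic order of Lemma 4.2. All nodes carry out Steps 1 and 2 from a shared random seed.

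**Algorithm 1 (NT-SARAH).**

1. *Schedule.* For each iteration $t$ that is not full, draw $k(t)^2$ independent uniform labels from $[N]$. If $t$ is short, discard the draws whose label occurred in an earlier short iteration.
2. *Layout.* List the $N$ labels without repetition. First come those of short iterations, in order of first occurrence. Next come the other drawn labels, in increasing order of the smallest scale at which they occur. The undrawn labels come last. Assign the list to consecutive slots, starting at a uniformly random slot. A label now stands for the component in its slot.
3. *Iteration.* Set $x_0=0$. For $t=0,\dots,S-1$, let $g_t=\nabla F(x_t)$ if $t$ is full. Otherwise, with $k=k(t)$, let
$$g_t=g_{t-k}+\frac1{k^2}\sum_{\text{retained draws }j}\big(\nabla f_j(x_t)-\nabla f_j(x_{t-k})\big).$$
 Set $x_{t+1}=x_t-\alpha g_t$.
4. *Output.* Broadcast $\hat x=x_t$ for a uniformly random $t<S$.

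The token starts at the first slot of the layout and then sits at the last slot used by a short iteration. It carries the $O(J)$ vectors that later updates need. In each iteration it sends the query points along a shortest-path tree and receives the sum along the same tree. If the slots involved, including its own, have diameter $w$, this takes $O(Jw)$ rounds with one vector per link per round.

## 3. Main Results

### 3.1. Assumptions

**Assumption 3.1.** We have $F(0)-\inf F\le\Delta$ and $T:=L\Delta\epsilon^{-2}\ge1$. For an integer $\mu\in[1,N]$ and every $\mathcal J\subseteq[N]$ of size $\mu$,
$$\frac1\mu\sum_{j\in\mathcal J}\|\nabla f_j(x)-\nabla f_j(y)\|^2\le L^2\|x-y\|^2\qquad\forall x,y.$$

The case $\mu=1$ is individual smoothness and $\mu=N$ is the global condition. The case $\mu=m$ says exactly that the local condition of [1] holds however the data are divided.

**Assumption 3.2.** The network is connected, its links are bidirectional, and $n\ge16$.

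The results extend to directed networks in which each link can be reversed by a path of length $\tilde O(1)$, such as the exponential graph. Such a network simulates its undirected version with overhead $\tilde O(1)$.

**Definition 3.3.** Call a subspace *closed at node $i$* if it is mapped into itself by $\nabla f_j$ whenever $\mathrm{loc}(j)=i$. Let $\mathcal M_i^0$ be the smallest such subspace. Let $\mathcal M_i^{R+1}$ be the smallest one containing $\mathcal M_{i'}^R$ for all $i'$ with $d(i,i')\le1$. A *linear-span method* is one in which all vectors held by node $i$ after $R$ rounds lie in $\mathcal M_i^R$.

This model allows unlimited local computation and messages of unlimited size. It contains GT-SARAH, DESTRESS, DEAREST and NT-SARAH.

### 3.2. Complexities of finding first-order stationary points

For an integer $r\ge1$, let $\underline V(r)$ and $\overline V(r)$ be the minimum and maximum over $i$ of $|\{i':d(i,i')<r\}|$. Define
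$$K(v):=\max\{1,\ v/T,\ \min\{\sqrt v,k_0\}\},\qquad \mathcal R:=D+T\max_{1\le r\le D}\frac r{K(m\underline V(r))}.$$
One may read $K(v)$ as the number of gradient steps that can be sustained between two communications reaching beyond $v$ stored components.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let the division be uniformly random. Then NT-SARAH satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. It uses $O(N+\sqrt N\,T\log N)$ component gradients and $\tilde O(\mathcal R)$ rounds in expectation.*

**Theorem 3.5.** *Let Assumption 3.2 hold, and fix $m,\mu,L,\Delta,\epsilon$ with $T\ge1$. There are components satisfying Assumption 3.1 such that, for every division and every node $i$, the subspace $\mathcal M_i^R$ contains a point with $\|\nabla F\|\le\epsilon$ only if*
$$R=\tilde\Omega\Big(D+T\max_{r:\ \overline V(r)\le n/16}\frac r{K(m\overline V(r))}\Big).$$

**Corollary 3.6.** *Let $\chi:=\max_r\overline V(r)/\underline V(r)$. The bound of Theorem 3.5 is $\tilde\Omega(\mathcal R/\chi^2)$. If $\chi=\tilde O(1)$, the round complexity of linear-span methods is therefore $\tilde\Theta(\mathcal R)$, both for a random division and for the best division.*

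**Remark 3.7.** The hard instance has very large dimension, exponential in a polynomial of $N$ and $T$. We make no lower-bound claim for small $p$ or for methods outside Definition 3.3. The powers of $\log N$ are not optimized.

#### 3.2.1. Three regimes of practical significance

Assume $\chi=\tilde O(1)$.

**Local smoothness, $\mu\le m$.** The second term in (2.1) is the smaller one only if $\sqrt{N/T}<\mu/T$. In that case $v/T$ exceeds both terms for all $v\ge m$. Hence $\mathcal R$ is the same for all $\mu\le m$, and the local condition is as strong as individual smoothness.

**Big data, $\max\{m,n\}\le T\le N$.** Here $K(v)=\max\{k_0,v/T\}$ for $v\ge m$. We have $k_0=(N/T)^{1/2}$ under the local condition and $k_0=(N/T)^{1/3}$ under the global one. If $D=\tilde O(1)$, then $\mathcal R=\tilde\Theta(T/k_0)$. On a grid of fixed dimension $a$, the maximum is attained at $mr^a\asymp Tk_0$, so
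$$\mathcal R\asymp DT\,(T/N)^{\frac12+\frac1{2a}}\quad\text{(local)},\qquad \mathcal R\asymp DT\,(T/N)^{\frac13+\frac2{3a}}\quad\text{(global)}.$$
This gives Table 1. The separation also occurs below this range. On the complete graph with $n=T=N^{2/5}$, the two complexities are $\tilde\Theta(N^{1/10})$ and $\tilde\Theta(N^{1/5})$.

**High accuracy, $T\ge N$.** Now $K=1$ on $[1,N]$ and $\mathcal R\asymp DT$. Neither the smoothness condition nor the division matters.

## 4. Complexity Analysis

### 4.1. Auxiliary relationships

Put $\beta(s):=\sqrt{s\max\{s,\mu\}}/N$, so that $\beta(Tk_0)=1/k_0$. Let $|\mathcal J|\le s$. By enlarging $\mathcal J$ to size $\mu$, or by averaging over its subsets of size $\mu$, we get
$$\sum_{j\in\mathcal J}\|\nabla f_j(x)-\nabla f_j(y)\|^2\le\max\{s,\mu\}L^2\|x-y\|^2.$$
In particular, the global condition holds and $F$ is $L$-smooth. The Cauchy–Schwarz inequality gives
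$$\Big\|\frac1N\sum_{j\in\mathcal J}\big(\nabla f_j(x)-\nabla f_j(y)\big)\Big\|\le\beta(s)L\|x-y\|.\tag{4.1}$$

The first two lemmas control the estimation error and the communication of NT-SARAH.

**Lemma 4.1.** *For a random division,*
$$\sum_{t<S}\mathbb E\|g_t-\nabla F(x_t)\|^2\le2J^2L^2\sum_{t<S}\mathbb E\|x_{t+1}-x_t\|^2.$$

**Lemma 4.2.** *The slots have a cyclic order in which a uniformly placed window of at most $w$ consecutive slots has expected diameter at most*
$$80\sum_{r\in\{1,8,8^2,\dots\},\ r\le D}r\min\Big\{1,\frac w{m\underline V(r)}\Big\}.$$

*Proof.* See Appendix A for both lemmas. ∎

The lower bound rests on a game with two kinds of requests.

- A *single request* is a nonempty set $A\subseteq[N]$. Its answers are the singletons of $A$, and its price is $1/\beta(|A|)$.
- A *joint request* consists of $q$ disjoint subsets of $[N]$, each of size at least $N/(4q)$, where $q\ge2$ is a power of two. An answer picks one element from each of at least $q/2$ of these sets. The price is $\sqrt q$.

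A *strategy* with $M$ moves specifies each request as a function of the earlier answers. Given a division, a play $(\omega_1,\dots,\omega_M)$ has *length*
$$\frac12\sum_{t}\operatorname{diam}(\omega_t)+\sum_{t:\ |\omega_t|=|\omega_{t+1}|=1}d(\omega_t,\omega_{t+1}).$$
The next lemma shows that an objective function can play any strategy.

**Lemma 4.3.** *There is $P_0=\tilde O(1)$, with $P_0\ge1$, for which the following holds. Take a strategy with $M\ge1$ moves and prices at most $k$, where $P_0kM\le T$. Then there are components satisfying Assumption 3.1 such that, for every division, $\mathcal M_i^R$ contains a point with $\|\nabla F\|\le\epsilon$ only if some play has length at most $R$.*

*Proof.* See Appendix B. ∎

The following strategy forces the answers to cross every balanced cut.

**Lemma 4.4.** *Given $\rho\ge2$ items, one can adaptively offer at most $8\rho\log_2\rho$ sets, each containing at least $\rho/8$ items, receive one item from each, and record disjoint pairs of consecutive answers, so that:*

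1. *every item lies in at most $8\log_2\rho$ recorded pairs;*
2. *every set $X$ of items with $\rho/4\le|X|\le3\rho/4$ separates at least $\rho/100$ recorded pairs.*

*Proof.* See Appendix C. ∎

The last lemma is a direct consequence of [17, Lemma 3.1].

**Lemma 4.5.** *For every $\delta>0$, a metric space with $n\ge2$ points has a random partition into pieces of diameter at most $\delta$ that splits any fixed subset $Y$ with probability at most $16\ln n\cdot\operatorname{diam}(Y)/\delta$.*

### 4.2. Proofs of the main theorems

*Proof of Theorem 3.4.* Smoothness of $F$ gives
$$F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2-\Big(\frac1{2\alpha}-\frac L2\Big)\|x_{t+1}-x_t\|^2+\frac\alpha2\|g_t-\nabla F(x_t)\|^2.$$
Sum over $t$, apply Lemma 4.1, and note that $1/(2\alpha)-L/2\ge\alpha J^2L^2$. This yields $\mathbb E\|\nabla F(\hat x)\|^2\le2\Delta/(\alpha S)\le\epsilon^2$.

There are at most $1+S/\sqrt N$ full iterations and at most $S/k$ iterations of scale $k$. The gradient count is thus $O(N+S\sqrt N)$.

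A short iteration of scale $k$ involves a window of at most $w_k=2k^2$ slots. A long one involves only the first $w_k=2Sk$ slots of the layout, since at most that many labels are drawn at scales up to $k$. The random starting slot makes each window uniformly placed. We claim that, for all $v\ge1$,
$$\frac1k\min\Big\{1,\frac{w_k}v\Big\}\le\frac{10J}{K(v)}.\tag{4.2}$$
The left side is at most $1$. Since $k\le S\le5JT$, it is also at most $10JT/v$. Finally, it is at most $\sqrt{2/v}$ for short iterations and at most $10J/k_0$ for long ones. This proves (4.2).

By Lemma 4.2 and (4.2), each of the $O(J^2)$ pairs $(k,r)$ contributes $\tilde O(Tr/K(m\underline V(r)))$ expected rounds. The full iterations and the output cost $\tilde O(D+DT/\sqrt N)$. This is $\tilde O(D)$ if $T\le\sqrt N$. Otherwise $K\le\sqrt N$ on $[1,N]$, and the cost is covered by the term $r=D$ of $\mathcal R$. ∎

*Proof of Theorem 3.5.* It suffices to construct a separate instance for each term.

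**The term $D$.** Take orthonormal vectors $u,e_1,\dots,e_N$, let $\bar e$ be the mean of the $e_j$, and set
$$f_j(x)=\tfrac L2\|x\|^2-\langle b_j,x\rangle,\qquad b_j=\sqrt{2L\Delta}\,u+\Lambda(e_j-\bar e).$$
Assumption 3.1 holds, and $\nabla F(x)=Lx-\sqrt{2L\Delta}\,u$. If $R<D/2$, then $\mathcal M_i^R$ lies in the span of $N-1$ of the $b_j$. Any $N-1$ of the vectors $e_j-\bar e$ are linearly independent, so these spans converge to subspaces orthogonal to $u$ as $\Lambda\to\infty$. Since $\sqrt{2L\Delta}>\epsilon$, a large $\Lambda$ forces $R\ge D/2$.

**The term for radius $r$.** Let $v=m\overline V(r)\le N/16$, $K=K(v)$ and $P_1=120P_0\log_2N$. Choose a power of two $k\in[P_1K,2P_1K)$ and put $q=k^2$.

*Case 1: $q\ge4v$.* Take a power of two $q'\in(2v,4v]$. Repeat a joint request with $q'$ sets $M=\lfloor T/(P_0k)\rfloor$ times. Each answer has more than $v$ components and hence diameter at least $r$. Lemma 4.3 gives $R\ge Mr/2$. If $M=0$, then $rT/K=\tilde O(D)$ and the previous instance suffices.

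*Case 2: $q<4v$.* Then $\sqrt v>K$, which forces $k_0\le K$. Set
$$s=\max\{4v,\min\{Tk_0,N/4\}\},\qquad\rho=\lceil2s/q\rceil.$$
We have $q<s\le N/4$, $s\le4TK$, $1/\beta(s)\le4K$ and $2\le\rho\le3s/q$. One *block* of the strategy has two phases.

First make $\rho$ joint requests with $q$ sets each. After each answer, keep $q/2$ of its elements as a *cluster*, and exclude them from the later joint requests of the block. At least $N/2$ components always remain, so these requests exist.

Then apply Lemma 4.4 with the clusters as items. To offer a set of clusters, make a single request for their union. The union has at least $s/8$ elements, so the price is at most $8/\beta(s)\le k$. Pad this phase with requests for $[N]$ to exactly $\lceil8\rho\log_2N\rceil$ moves.

A block has $M_0\le10\rho\log_2N$ moves, and $P_0kM_0\le30P_0s\log_2N/k\le T$. We can therefore concatenate at least $T/(2P_0kM_0)$ blocks in Lemma 4.3.

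Fix a division and a play of one block. Partition the nodes by Lemma 4.5 with $\delta=r/2$, so that each piece stores at most $v$ components. Let $I$ count the clusters split by the partition. Let $Y$ count the recorded pairs whose two answering components lie in different pieces. We claim that
$$Y+8I\log_2N\ge\rho/100.\tag{4.3}$$
This is clear if $I\ge\rho/2$. Otherwise, note that each piece contains at most $2v/q\le\rho/4$ unsplit clusters. Some union of pieces therefore contains between $\rho/4$ and $\rho/2$ unsplit clusters. That set of clusters separates at least $\rho/100$ recorded pairs. At most $8I\log_2N$ of these involve a split cluster, and the others are counted by $Y$. This proves (4.3).

Taking expectations in (4.3) shows that the block has length $\Omega(\rho r/\log^2N)$. Summing over the blocks, every play has length $\tilde\Omega(rT/K)$. ∎

*Proof of Corollary 3.6.* Let $r$ attain the maximum in $\mathcal R$, and put $r'=\lceil r/(64\chi)\rceil$. If $r'=1$, then $\overline V(r')=1\le n/16$. Otherwise $r'\le D/(32\chi)$, so a longest geodesic carries at least $16\chi$ centers of disjoint open balls of radius $r'$. Again $\overline V(r')\le\chi\underline V(r')\le n/16$. The function $K$ is nondecreasing and satisfies $K(\chi v)\le\chi K(v)$. Hence $K(m\overline V(r'))\le\chi K(m\underline V(r))$, and the claim follows. ∎

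## 5. Conclusions

On networks whose balls of equal radius have comparable sizes, we determined up to logarithms the round complexity of (1.1) for linear-span methods under a favorable division. A random division is as good as any other in the worst case. The local smoothness condition of GT-SARAH gives the same complexity as individual smoothness. In the big-data regime it saves a polynomial factor over the global condition on grids and exponential graphs. Strongly irregular networks and small dimensions remain open.

## Appendix A. Proofs of Lemmas 4.1 and 4.2

### A.1. Proof of Lemma 4.1

Given the schedule and the starting slot, the map from labels to components is a uniformly random bijection. It is therefore independent of the schedule. We condition on this map, and the drawn components are then independent and uniform.

For an iteration $t$ of scale $k$, let
$$\xi_t=(g_t-g_{t-k})-\big(\nabla F(x_t)-\nabla F(x_{t-k})\big).$$
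Count discarded draws as zero. Given the earlier iterations, the $k^2$ summands are independent, with second moments at most $L^2\|x_t-x_{t-k}\|^2$.

Long iterations are unbiased. The short iterations draw at most $2Sk_0/(10J)\le Tk_0$ labels in total. By (4.1), their bias is at most $L\|x_t-x_{t-k}\|/k_0$, and $k\le k_0$ for them. In both cases
$$\mathbb E\|\xi_t\|^2\le\frac{2L^2}{k^2}\mathbb E\|x_t-x_{t-k}\|^2\le\frac{2L^2}k\sum_{u=t-k}^{t-1}\mathbb E\|x_{u+1}-x_u\|^2.$$
Each error $g_{t'}-\nabla F(x_{t'})$ is a sum of at most $J$ terms $\xi_t$, and $\xi_t$ occurs only when $t\le t'<t+k$. For each of the $J$ scales, the intervals $[t-k,t)$ are disjoint. The Cauchy–Schwarz inequality and summation finish the proof. ∎

### A.2. Proof of Lemma 4.2

Let $r_a=8^a$, and let $Z_0$ be the node set. For $a\ge1$, choose a maximal $Z_a\subseteq Z_{a-1}$ with pairwise distances at least $4r_a$. Give each point of $Z_{a-1}$ a nearest parent in $Z_a$. A *cell* of level $a$ is the set of nodes descending from one point of $Z_a$.

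Every node is within $5r_a$ of its ancestor of level $a$, so cells have diameter at most $10r_a$. If $a\ge1$, $z\in Z_a$ and $d(i,z)<r_a$, then the ancestor of $i$ of level $a-1$ is within $r_a+5r_{a-1}<2r_a$ of $z$, so its parent is $z$. Each cell of level $a$ thus has at least $\underline V(r_a)$ nodes. If $r_a>D$, there is only one cell.

Order the slots so that every cell is an interval. A random window meets two cells of level $a$ with probability at most $w/(m\underline V(r_a))$. If $a$ is the highest level at which this happens, the window has diameter at most $10r_{a+1}=80r_a$. If there is no such level, its diameter is zero. ∎

## Appendix B. Proof of Lemma 4.3

We build a function for each request and then chain these functions. Fix a smooth cutoff $\varsigma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes beyond $3$, and has $|\varsigma'|\le2$.

A *module* for a request consists of:

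- a Euclidean space $\mathcal W$ and a function $U$ on it;
- vectors $b_1,\dots,b_N\in\mathcal W$ whose mean $\bar b$ is a unit vector;
- orthonormal vectors $o_\omega$ indexed by the answers;
- subspaces $\mathcal W_{\mathcal S}$ that increase with $\mathcal S\subseteq[N]$.

Write $\operatorname{out}(w)=(\langle o_\omega,w\rangle)_\omega$ and $E(w)=\frac12\|w\|^2-U(w)-\langle\bar b,w\rangle$. The module has *bound* $B\ge1$ if the following hold.

**(M1)** $U$ and $\nabla U$ are $B$-Lipschitz. The root mean square of $\|b_j\|$ over any $\mu$ indices is at most six times the price.

**(M2)** If $\|\nabla E(w)\|\le1/B$, then $\|\operatorname{out}(w)^+\|\ge1/2$.

**(M3)** $\nabla U$ maps $\mathcal W_{\mathcal S}$ into itself, and $b_j\in\mathcal W_{\mathcal S}$ for $j\in\mathcal S$. The vector $o_\omega$ lies in $\mathcal W_{\mathcal S}$ if $\omega\subseteq\mathcal S$ and is orthogonal to it otherwise.

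Thus every nearly stationary point gives answers, and the components in $\mathcal S$ can give only answers contained in $\mathcal S$.

### B.1. Single requests

**Lemma B.1.** *Every single request $A$ has a module with bound $O(\log^2N)$. Under the hypothesis of (M2), it also satisfies $\|\operatorname{out}(w)\|\le2$.*

Averages over different large subsets of $A$ will be nearly equal. The module magnifies their difference by repeated tensor squaring and then reads off which components were used.

*Proof.* Let $\delta>0$ be a small universal constant, let $\kappa=\delta^2$, and let $\nu$ be the least power of two with $\nu\ge N^3/\delta$. The constants in $O(\delta)$ and $O(\delta^2)$ do not depend on $\delta$.

**Step 1: detecting the components used.** Let $Z$ have a basis $(a_j)_{j\in A}$ with $\langle a_j,a_{j'}\rangle=1+\mathbb 1\{j=j'\}$. Let $\mathcal C$ be the cone generated by this basis, and let $\mathcal Z=\{z\in\mathcal C:\|z\|\le1\}$. Inner products within $\mathcal C$ are nonnegative.

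With $\bar a$ the mean of the $a_j$, set $b_j=Na_j/(|A|\,\|\bar a\|)$ for $j\in A$ and $b_j=0$ otherwise. Then $\bar b$ is a unit vector in $\mathcal C$, and $\|b_j\|\le\sqrt2N/|A|$. This gives the second part of (M1).

Let $\Pi$ be the orthogonal projection onto $Z_{\mathcal S}=\operatorname{span}\{a_j:j\in\mathcal S\cap A\}$. For $j\in A\setminus\mathcal S$,
$$\Pi a_j=\frac1{|\mathcal S\cap A|+1}\sum_{j'\in\mathcal S\cap A}a_{j'},\qquad\|\Pi a_j\|\le1-\frac1{2N}.$$
In particular $\Pi\mathcal Z\subseteq\mathcal Z$. For $z=\sum c_ja_j\in\mathcal C$ we have $\sum c_j\le\|z\|$ and $\|z\|^2=\sum c_j\langle a_j,z\rangle$, so $\max_j\langle a_j,z\rangle\ge\|z\|$. Define $\varphi:Z\to\mathbb R^A$ by
$$\tilde\varphi_j(z)=\Big(\langle a_j,z\rangle-1+\frac1{4N}\Big)^+,\qquad\varphi=\frac{\tilde\varphi}{\max\{\|\tilde\varphi\|,1/(8N)\}}.$$
The preceding facts give two properties.

**(F1)** The map $\varphi$ is nonnegative and $8N\sqrt{N+1}$-Lipschitz, and $\|\varphi\|\le1$. Equality holds if $z\in\mathcal C$ and $\|z\|\ge1-1/(8N)$.

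**(F2)** If $z\in\mathcal Z$ and $\|z-\Pi z\|\le1/(8N)$, then $\varphi(z)=\varphi(\Pi z)$, and this vector is supported in $\mathcal S$.

**Step 2: the function.** Let $X=Z\oplus Z^{\otimes2}\oplus Z^{\otimes4}\oplus\dots\oplus Z^{\otimes\nu}\oplus\mathbb R^A$. List, in order, the maps
$$z\mapsto\cos\vartheta\,z^{\otimes k}+\sin\vartheta\,z^{\otimes2k}\qquad(k=1,2,4,\dots,\nu/2;\ 0\le\vartheta\le\pi/2),$$
followed by the *final* maps
$$z\mapsto\cos\vartheta\,z^{\otimes\nu}+\sin\vartheta\,\varphi(z)\qquad(0\le\vartheta\le\pi/4).$$
Here $\vartheta$ runs over uniform grids of mesh about $\kappa$, but at most $\kappa$, that include the endpoints. This produces maps $\Psi_0,\dots,\Psi_\ell$ from $\mathcal Z$ to the unit ball of $X$, with $\ell=O(\log N)$, $\Psi_0(z)=z$ and $\|\Psi_{i+1}-\Psi_i\|\le\kappa$. Let $\mathcal K_i=\operatorname{conv}\Psi_i(\mathcal Z)$, and define
$$Q_i(x,z)=\tfrac12\|x-\Psi_i(z)\|^2+\tfrac12\big(1-\|\Psi_i(z)\|^2\big),$$
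$$G_i(x)=\tfrac12\|x\|^2+\tfrac12-\max_{u\in\mathcal K_i}\big\{\langle u,x\rangle-\tfrac\kappa2\|u\|^2\big\}.$$
Then $0\le G_i-\min_zQ_i\le\kappa/2$. Also $\nabla G_i(x)=x-u_i$, where $u_i$ is the projection of $x/\kappa$ onto $\mathcal K_i$. The point $u_i$ is a convex combination of points $\Psi_i(z)$ that maximize $\langle\cdot,x-\kappa u_i\rangle$ on $\mathcal K_i$. Call these $z$ *active*. They satisfy $Q_i(x,z)\le G_i(x)+2\kappa$.

Let $G(x,\tau)$ equal $G_0(x)$ for $\tau\le0$ and $G_\ell(x)$ for $\tau\ge\ell$. On $[i,i+1]$, interpolate convexly between $G_i$ and $G_{i+1}$ with a fixed smooth step function.

Let $\theta(s)$ equal $1$ for $s\le\delta$, equal $\cos(\pi(s-\delta)/\delta)$ on $[\delta,2\delta]$, and equal $-1$ for $s\ge2\delta$. Choose $\gamma:\mathbb R\to[1,\ell+5]$ whose derivative is $1$-Lipschitz, takes values in $[0,1]$, and equals $1$ on $[-1,\ell]$. Set
$$\mathcal W=X\oplus\mathbb R,\qquad U(x,\tau)=4\ell\,\gamma(\tau)\,\theta(G(x,\tau)).$$
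The outputs are the coordinate vectors of $\mathbb R^A$.

Call $\{G\le2\delta\}$ the *tube*. Since $G\ge\frac12(\|x\|-1)^2$, the tube lies in $\{\|x\|\le2\}$, and (M1) follows. In the tube, $|G_{i+1}-G_i|\le3\kappa$. Hence $\partial_\tau G=O(\delta^2)$ there, and
$$Q_i(x,z)\le2\delta+7\kappa\le3\delta\tag{B.1}$$
whenever $i$ is one of the at most two indices in use at $\tau$ and $z$ is active for either of them.

**Step 3: if $\delta\le G\le2\delta$, then $\|\nabla_xG\|\ge\sqrt\delta$.** Fix an index $i$ in use, and let $k$ be its lower tensor power, with $k=\nu$ for a final map. For active $z,z'$, (B.1) gives
$$\tfrac12\big(1-\langle z,z'\rangle^k\big)\le1-\langle\Psi_i(z),\Psi_i(z')\rangle\le2Q_i(x,z)+2Q_i(x,z')\le12\delta.\tag{B.2}$$
This holds throughout the tube and implies $1-\langle z,z'\rangle\le48\delta/k$.

We can write $\nabla_xG=x-\mathbb E\Psi_i(z)+O(\delta^2)$ for a random active $z$. Let $z'$ be an independent copy, and put $\bar z=\mathbb Ez$ and $\hat z=\bar z/\|\bar z\|$. For $e\in\{k,2k\}$,
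$$\|\mathbb Ez^{\otimes e}-\bar z^{\otimes e}\|^2=\mathbb E\langle z,z'\rangle^e-2\mathbb E\langle z,\bar z\rangle^e+\langle\bar z,\bar z\rangle^e.$$
All three inner products lie within $48\delta/k$ of $1$ and have mean $\|\bar z\|^2$. On that range $s^e=1-e(1-s)+O(\delta^2)$. The affine parts cancel, so the right side is $O(\delta^2)$.

Moreover, $\|\hat z^{\otimes e}-\bar z^{\otimes e}\|=1-\|\bar z\|^e=O(\delta)$. For a final map, $\|z-\hat z\|^2\le96\delta/\nu$, so (F1) gives $\|\varphi(z)-\varphi(\hat z)\|=O(\delta)$. Therefore
$$\nabla_xG=x-\Psi_i(\hat z)+O(\delta).$$
Since $\Psi_i(\hat z)$ is a unit vector, $\delta\le G\le\frac12\|x-\Psi_i(\hat z)\|^2+4\kappa$. Thus $\|\nabla_xG\|\ge\sqrt{2\delta-8\delta^2}-O(\delta)\ge\sqrt\delta$.

**Step 4: (M3).** Define $X_{\mathcal S}$ like $X$, using $Z_{\mathcal S}$ and $\mathbb R^{\mathcal S\cap A}$, and let $\hat\Pi$ project onto it. Set $\mathcal W_{\mathcal S}=X_{\mathcal S}\oplus\mathbb R$. Only the invariance under $\nabla U$ needs proof, and $\nabla_xU=0$ outside the tube.

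Let $x\in X_{\mathcal S}$ with $(x,\tau)$ in the tube, and let $z$ be active for an index $i$ in use. We claim that $\hat\Pi\Psi_i(z)=\Psi_i(\Pi z)$. This is immediate unless the map is final. For a final map, (B.1) gives $\|z\|^{2\nu}-\|\Pi z\|^{2\nu}\le12\delta$, and (B.2) gives $\|z\|^{2\nu}\ge1-24\delta$. Hence $\|\Pi z\|^{2\nu}\ge1/2$, so $\|z-\Pi z\|\le\nu^{-1/2}\le1/(8N)$, and (F2) proves the claim.

It follows that $\hat\Pi u_i\in\mathcal K_i$. This point is at least as close to $x/\kappa$ as $u_i$ is, so it equals $u_i$. Hence $\nabla_xG\in X_{\mathcal S}$.

**Step 5: (M2).** Suppose $\|\nabla E\|\le\delta$. With $\lambda=-4\ell\gamma\theta'(G)\ge0$, we have
$$\nabla_xE=x-\bar b+\lambda\nabla_xG,\qquad\partial_\tau E=\tau-4\ell\gamma'\theta+\lambda\,\partial_\tau G.$$
If $\lambda>0$, Step 3 and $\|x\|\le2$ give $\lambda\le4/\sqrt\delta$. Since $|\theta'|=(\pi/\delta)\sqrt{1-\theta^2}$, we obtain in all cases
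$$|\theta|\ge1/2,\qquad|\tau-4\ell\gamma'\theta|\le1/2.$$

If $\theta\ge1/2$, these inequalities force $\tau>\ell$. By (B.1), $x$ is within $\sqrt{6\delta}$ of $\Psi_\ell(z)$ for an active $z$. By (B.2) and (F1), $\|\varphi(z)\|=1$. So the output is within $\sqrt{6\delta}$ of a nonnegative vector of norm $1/\sqrt2$, which gives both output bounds.

If $\theta\le-1/2$, they force $\tau<0$, and so $G_0(x)>\delta$. We show that this is impossible. If $\lambda=0$, then $\|x-\bar b\|\le\delta$ and $G_0(x)\le\delta^2$.

If $\lambda>0$, write $x=x_c+x_n$, where $x_c$ is the projection of $x$ onto $\mathcal C$. By (B.1), $\|x_c\|\ge1/2-3\delta>\kappa$. As $\mathcal K_0=\mathcal Z$, this gives $u_0=x_c/\|x_c\|$. Thus
$$\|(1+\lambda)x_n+\sigma u_0-\bar b\|\le\delta,\qquad\sigma:=1+(1+\lambda)(\|x_c\|-1).$$
We have $\langle x_n,u_0\rangle=0$ and $\langle x_n,\bar b\rangle\le0$. Taking the inner product with $x_n$ yields $(1+\lambda)\|x_n\|\le\delta$, and hence $\|\sigma u_0-\bar b\|\le2\delta$. The vectors $u_0$ and $\bar b$ are unit vectors with nonnegative inner product, so $|\sigma-1|\le2\delta$. Therefore $\|x-u_0\|^2\le5\delta^2$ and $G_0(x)\le3\delta^2<\delta$, a contradiction. ∎

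### B.2. Joint requests

**Lemma B.2.** *Every joint request $(A_1,\dots,A_q)$ has a module with bound $\tilde O(1)$.*

*Proof.* Take the modules of Lemma B.1 for $A_1,\dots,A_q$, with energies $E_c$, variables $w_c$ and common bound $B_0$. We merge their outputs along the binary tree of dyadic intervals $I\subseteq[q]$. Put $p_I=|I|/q$ and $H=2\log_2q$.

For each $I$ and $a\in\{1,\dots,H\}$, introduce a vector $y_{I,a}$, called a *register*. Its coordinates are indexed by the sets that pick one element from each of at least $a|I|/H$ of the sets $A_c$, $c\in I$. Let $y_{I,0}$ be the constant unit vector indexed by the empty set.

Let $\xi_I$ collect the registers of $I$, together with $w_c$ if $I=\{c\}$. Give $\mathcal W$ the norm $\|\xi\|^2=\sum_Ip_I\|\xi_I\|^2$. Gradients refer to this norm, so $(\nabla E)_I=p_I^{-1}\partial E/\partial\xi_I$.

If $I$ has children $I',I''$ and $1\le a\le(a'+a'')/2$, taking unions of index sets identifies $y_{I',a'}\otimes y_{I'',a''}$ with a vector in the space of $y_{I,a}$. Write $[y]=\varsigma(\|y\|)y$. For a small $\eta>0$, define
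$$\begin{aligned}E={}&\frac1q\sum_c\Big(E_c(w_c)-\eta\big\langle[y_{\{c\},H}],[\operatorname{out}(w_c)]\big\rangle\Big)+\sum_I\frac{p_I}2\sum_{a\ge1}\operatorname{dist}^2(y_{I,a},\mathbb B)\\&-\eta\sum_{|I|>1}p_I\sum_{1\le a\le(a'+a'')/2}\big\langle[y_{I,a}],[y_{I',a'}]\otimes[y_{I'',a''}]\big\rangle,\end{aligned}$$
where $a',a''$ range over $\{0,\dots,H\}$. The output is $y_{[q],H/2}$.

For $j\in A_c$, let $b_j$ be the corresponding vector of module $c$, placed in the block $w_c$. The other $b_j$ are zero. Then $\|\bar b\|=1$ and $\|b_j\|\le4\sqrt{2q}$. Define $U=\frac12\|\xi\|^2-E-\langle\bar b,\xi\rangle$.

The *neighbors* of an interval are its parent, sibling and children. The block $(\nabla U)_I$ has norm $\tilde O(1)$ and is an $\tilde O(1)$-Lipschitz function of $\xi_I$ and the neighboring blocks. Neighboring weights differ by a factor of at most two, and $\sum_Ip_I=1+\log_2q$. This proves (M1).

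Let $\mathcal W_{\mathcal S}$ require each $w_c$ to lie in its own subspace and each register to be supported on subsets of $\mathcal S$. The gradient of every term preserves these conditions, which proves (M3).

For (M2), suppose $\|\nabla E\|\le\eta/40$. Call $I$ *bad* if $\|(\nabla E)_I\|>\eta/8$. Call it *sound* if neither it nor any neighbor is bad. The bad intervals have total weight at most $1/25$. The unsound ones therefore have total weight at most $1/5$, and the root is sound.

The coupling terms contribute $O(\eta H^3)$ to the gradient in any register or any $w_c$. If $I$ is not bad, its registers are thus within $\zeta=O(\eta H^3)$ of $\mathbb B$, and $\|\nabla E_c\|\le\zeta$ if $I=\{c\}$. Choose $\eta=1/\tilde O(1)$ so that $\zeta\le1/B_0$ and $H^3\zeta$ is a sufficiently small constant. The cutoffs affecting the registers of a sound interval are then inactive.

Call a register $y$ *full* if $\|y^+\|\ge1$. Let $y$ belong to a sound interval, and suppose that one coupling term contributes $\eta g$ to $-(\nabla E)_y$, with $\|g^+\|\ge1/2$. We claim that $y$ is full. If it were not, the distance term would contribute $y^-\ge0$. Each of the other $O(H^3)$ coupling terms contributes a vector within $O(\eta\zeta)$ of a nonnegative one. The gradient would then have norm at least $\eta(1/2-O(H^3\zeta))>\eta/8$, a contradiction.

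Let $a_I\ge0$ be the largest $a$ for which $y_{I,a}$ is full. By the claim and Lemma B.1, $a_I=H$ at sound leaves. At other sound intervals, all registers with $a\le(a_{I'}+a_{I''})/2$ are full. The deficits $\phi_I=1-a_I/H$ therefore satisfy
$$p_I\phi_I\le p_{I'}\phi_{I'}+p_{I''}\phi_{I''}+\frac{p_I}{2H}+p_I\mathbb 1\{I\text{ unsound}\}.$$
Summing from the leaves, the two children of the root have average deficit at most $1/4+1/5<1/2$. Hence the output register is full. ∎

### B.3. Chaining the modules

A *history* $h$ is a sequence of answers consistent with the strategy. For $|h|<M$, take a module for the next request. Let $B=\tilde O(1)$ be a common bound, and normalize $U_h(0)=0$. Define
$$W_{h,j}(w)=\varsigma\Big(\frac{\|w\|}{8B}\Big)\big(U_h(w)+\langle b_{h,j},w\rangle\big),$$
and let $W_h$ be its mean over $j$. Then $\|\nabla W_h\|\le14B$. If $\|w-\nabla W_h(w)\|\le1/B$, we have $\|w\|\le15B$ and the cutoff is inactive. By (M2),
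$$\|w-\nabla W_h(w)\|\le1/B\quad\Longrightarrow\quad\|\operatorname{out}(w)^+\|\ge1/2.\tag{B.3}$$

Set $\widetilde W_{h,j}(y,w)=y^2W_{h,j}(w/y)$ for $y>0$, and zero for $y\le0$. For $y>0$, its partial derivatives have the form $y\Gamma(w/y)$, with $\Gamma$ Lipschitz and supported in the ball of radius $24B$. Such maps are Lipschitz and vanish uniformly as $y\downarrow0$. Thus $\nabla\widetilde W_{h,j}$ is globally Lipschitz, with constant $\tilde O(1+\|b_{h,j}\|)$. For a suitable $c=O(B^2)$ with $c\ge1$, the mean over $j$ satisfies
$$|\widetilde W_h|\le c(y^+)^2,\qquad|\partial_y\widetilde W_h|\le2cy^+.$$

The variables are a vector $w_h$ for each $|h|<M$ and a scalar $y_h$ for each $1\le|h|\le M$. We fix $y_\emptyset=1$. Let $\mathbf y_t=(y_h)_{|h|=t}$, and let $\mathbf o_t$ have the entry $\langle o_\omega,w_h\rangle$ at each history $h\omega$ of length $t$. With $\eta=1/(30B)$, define
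$$f_j=\sum_{|h|<M}\Big(\tfrac12\|w_h\|^2-\widetilde W_{h,j}(y_h,w_h)-c(y_h^+)^2\Big)+\sum_{t=1}^M\Big(6c\operatorname{dist}^2(\mathbf y_t,\mathbb B)-\eta\langle\mathbf y_t,\mathbf o_t\rangle\Big).$$

**Smoothness and gap.** The terms $\widetilde W_{h,j}$ act on disjoint groups of variables. By (M1), the smoothness condition of Assumption 3.1 holds with a constant $L_0=\tilde O(k)$. We also have
$$\tfrac12\sum_{|h|=t-1}\|w_h\|^2-\eta\langle\mathbf y_t,\mathbf o_t\rangle\ge-c\|\mathbf y_t\|^2,\qquad6c\operatorname{dist}^2(\mathbf y_t,\mathbb B)\ge3c\|\mathbf y_t\|^2-6c.$$
Hence $F\ge-8cM$, while $F(0)\le0$.

**If $\mathbf y_M=0$, then $\|\nabla F\|>\epsilon_0:=\eta/8$.** Suppose not. Let $t\ge1$ be the first index with $\|\mathbf y_t^+\|<1$, and put $a=\|\mathbf y_{t-1}^+\|\ge1$. Then
$$-\nabla_{\mathbf y_t}F=12c\,\mathbf y_t^-+\eta\,\mathbf o_t+\mathbf z,$$
where $\mathbf z\ge0$ is supported on the positive coordinates of $\mathbf y_t$. Consequently
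$$\|\mathbf o_t^+\|\le1/8,\qquad\|\mathbf y_t^-\|\le\eta\|\mathbf o_t\|+\epsilon_0.\tag{B.4}$$

For $|h|=t-1$, put $r_h=w_h-\nabla_w\widetilde W_h(y_h,w_h)$, and let $\mathbf r=(r_h)$. The gradient bound in these $w_h$ gives $\|\mathbf r\|\le\epsilon_0+\eta\|\mathbf y_t\|$. Also $\|\mathbf o_t\|\le14Ba+\|\mathbf r\|$. With (B.4), these give $\|\mathbf y_t\|\le1+a/2+\eta\|\mathbf r\|$, and then $\|\mathbf r\|\le2\eta a$.

The histories with $y_h>0$ and $\|r_h\|>y_h/B$ therefore have $\sum y_h^2\le B^2\|\mathbf r\|^2\le a^2/2$. For every other history with $y_h>0$, applying (B.3) to $w_h/y_h$ gives $\|\operatorname{out}(w_h)^+\|\ge y_h/2$. Thus $\|\mathbf o_t^+\|\ge a/(2\sqrt2)$, contradicting (B.4).

**What a node can hold.** Fix a division. Define arrival times by $\mathsf t(\emptyset,i)=0$ and
$$\mathsf t(h\omega,i)=\max_{j\in\omega}\big\{\mathsf t(h,\mathrm{loc}(j))+d(\mathrm{loc}(j),i)\big\}.$$
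Each $\mathsf t(h,\cdot)$ is $1$-Lipschitz, so $\mathsf t(h\omega,i)\ge\mathsf t(h,i)$.

Given $i$ and $R$, call $h$ *known* if $\mathsf t(h,i)\le R$, and set
$$\mathcal S_h=\{j:\mathsf t(h,\mathrm{loc}(j))+d(\mathrm{loc}(j),i)\le R\}.$$
Then $h\omega$ is known exactly when $\omega\subseteq\mathcal S_h$. If $h$ is known, $\mathcal S_h$ contains every component stored at $i$. Let $\mathcal V_i^R$ be the subspace in which $y_h=0$ and $w_h=0$ for unknown $h$, while $w_h\in\mathcal W_{h,\mathcal S_h}$ for known $h$.

This subspace is closed at $i$. For known $h$, (M3) handles $\widetilde W_{h,j}$. For unknown $h$, its gradient vanishes. The last part of (M3) handles the terms $\langle\mathbf y_t,\mathbf o_t\rangle$. The remaining terms create no new coordinates.

Moreover, $\mathcal V_{i'}^R\subseteq\mathcal V_i^{R+1}$ whenever $d(i,i')\le1$. Induction gives $\mathcal M_i^R\subseteq\mathcal V_i^R$. So if $\mathcal M_i^R$ contains a point with $\|\nabla F\|\le\epsilon_0$, some complete play $(\omega_1,\dots,\omega_M)$ is known.

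Put $i_{M+1}=i$. For $t=M,\dots,1$, let $i_t$ be a node farthest from $i_{t+1}$ among those storing an element of $\omega_t$. Then $R\ge\sum_td(i_t,i_{t+1})$. Each summand is at least $\operatorname{diam}(\omega_t)/2$, and it equals $d(\omega_t,\omega_{t+1})$ when both answers are singletons. Hence $R$ is at least the length of the play.

**Scaling.** Replace $f_j(x)$ by
$$\frac{\epsilon^2L_0}{\epsilon_0^2L}\,f_j\Big(\frac{L\epsilon_0}{\epsilon L_0}\,x\Big).$$
The smoothness constant becomes $L$, the threshold becomes $\epsilon$, and the subspaces are unchanged. The gap is at most $\Delta$ provided that $T\ge8cML_0/\epsilon_0^2=\tilde O(kM)$. This defines $P_0$ and proves Lemma 4.3. ∎

## Appendix C. Proof of Lemma 4.4

While some set $X$ violates property 2, run the following phase. Repeat $\lceil\rho/8\rceil$ times: offer the items of $X$ not yet returned in this phase, do the same for its complement, and record the two answers. Every offer contains more than $\rho/8$ items. A phase makes at most $\rho$ offers and records a matching across $X$ that covers at least a quarter of the items. It remains to show that there are at most $8\log_2\rho$ phases.

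Let $Z_0$ be a uniformly random item. Obtain $Z_a$ from $Z_{a-1}$ by crossing its pair in phase $a$, if it has one, with probability $1/2$. Every $Z_a$ is uniform, and each recorded pair is crossed with probability $1/\rho$.

Consider phase $a$ and its set $X$. Fewer than $\rho/100$ earlier pairs are separated by $X$, so $Z_0$ and $Z_{a-1}$ lie on opposite sides of $X$ with probability less than $1/100$.

Let $C$ be the pair, or unmatched item, of phase $a$ that contains $Z_{a-1}$. Together with the side of $Z_{a-1}$, it determines $Z_{a-1}$. Writing $\mathsf H$ for entropy in bits and $\mathsf h$ for binary entropy, we get
$$\mathsf H(Z_{a-1}\mid Z_0)\le\mathsf H(C\mid Z_0)+\mathsf h(1/100),\qquad\mathsf H(Z_a\mid Z_0)\ge\mathsf H(C\mid Z_0)+1/4.$$
Since $\mathsf h(1/100)<1/8$, each phase increases the conditional entropy by at least $1/8$. That entropy never exceeds $\log_2\rho$. ∎
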